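\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dc}{d_{\mathrm{crit}}}

\title{Symmetry Transfer in Layer-Peeled Language Models\\ with Fewer Dimensions than Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layer-peeled model of next-token prediction, symmetries of the target distributions are known to pass to the global minimizers when the hidden dimension $d$ and the number of tokens $m$ satisfy $d\ge m-1$, so that the problem is convex in the logits. In this paper, we prove exact symmetry transfer for smaller $d$. For every finite group, invariant target, and norm budget, the optimal centered logits are unique and invariant as soon as the singular values of the convex solution beyond the $d$-th have a small enough sum relative to the $d$-th. For a class of cyclic targets, this gives symmetry transfer at $d=2$ for all $m\ge3$. For targets bounded below by a multiple of the uniform distribution, we show that a spectral gap of the order of their $\chi^2$-divergence from uniform suffices at every budget, and that this order cannot be lowered. Both results are stable under approximate symmetry. Finally, for cyclic targets of finite range, we determine the dimension above which symmetry always transfers: it is of order $m^{2/3}$ when the embeddings have length of order one.
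\end{abstract}

\section{Introduction}

Large language models (LLMs) arrange related tokens in regular shapes, such as the circles formed by weekdays and months~\citep{engels}. \citet{du} explain such shapes through the layer-peeled program
\begin{equation}\label{eq:lp}
\min_{W,H}\ \sum_{j=1}^n\mathcal L\bigl(\sigma((WH)_{:,j}),Y_{:,j}\bigr)
\quad\text{s.t.}\quad \|W\|_F^2\le E_W,\quad \|H\|_F^2\le E_H .
\end{equation}
Here $W\in\mathbb R^{m\times d}$ is the output projection, $H\in\mathbb R^{d\times n}$ holds the context embeddings, the columns of $Y$ are the target distributions, $\sigma$ is the softmax, and $\mathcal L$ is the cross-entropy. For $d\ge m$, they prove that cyclic targets give circulant logits and Gram matrices, and that 2-transitive symmetry gives a simplex equiangular tight frame. The November 2026 revision of their paper proves invariance of the optimal logits for any finite group when $d\ge m-1$.

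The hidden dimension of an LLM is much smaller than its vocabulary, and \citet{du} ask for exact symmetry transfer in that regime. There are two obstacles. First, averaging a logit matrix over the group raises its rank, so symmetrization is no longer feasible. Second, the cross-entropy is not strongly convex. When $n=m$ and the embeddings have length one on average, the constraints in \eqref{eq:lp} still allow a single logit of size $m$. A worst-case curvature bound is therefore exponentially small in $m$.

We present three findings. They are stated in terms of $\beta=\sqrt{E_WE_H/(mn)}$, which is the product of the root-mean-square lengths allowed for the rows of $W$ and the columns of $H$.

\vspace{0.5em}
\noindent{\bf Symmetry Transfer I: A light spectral tail forces exact symmetry.}
Let $\ell_1\ge\ell_2\ge\cdots$ be the singular values of the optimal centered logits for $d\ge m$. \Cref{thm:tail} replaces the hypothesis $d\ge m$ by
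\[
\ell_{d+1}+\ell_{d+2}+\cdots\le \text{const}\cdot\ell_d .
\]
The constant depends only on two normalized nuclear norms and on the relative sizes of the orbits. The left side vanishes for $d\ge m-1$, so the theorem contains the known invariance result. When the left side is positive, the convex solution is infeasible, and yet the global minimizer is unique and exactly invariant.

\vspace{0.5em}
\noindent{\bf Symmetry Transfer II: A spectral gap forces exact symmetry at every budget.}
\Cref{thm:gap} gives a condition on $Y$ alone. If no probability is below $1/(2m)$, it asks that the $d$-th normalized singular value gap of the centered target be at least $100\chi^2$, where $\chi^2$ measures the divergence from the uniform distribution. \Cref{thm:sharp} shows that a gap of $\chi^2/9$ is not enough.

\vspace{0.5em}
\noindent{\bf Symmetry Transfer III: The critical dimension obeys a cube-root law.}
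Consider cyclic targets in which the next token is a bounded random offset from the current one, as in the weekday example of \citet{du}. \Cref{thm:crit} shows that for bounded $\beta$, the dimension above which symmetry always transfers is of order $(m\sqrt{E_WE_H})^{1/3}$. For fixed $\beta$ this is $m^{2/3}$, and for $\beta\to0$ we find the exact constant. One dimension lower, no global minimizer is circulant.

\vspace{0.5em}
Some hypothesis on $d$ is unavoidable. Under a 2-transitive group, a nonzero invariant matrix with zero column sums has rank $m-1$, so nonuniform targets have no invariant minimizer when $1\le d\le m-2$. Our results do not classify all pairs $(Y,d)$, and we report no experiments.

\subsection{Related Work}

The layer-peeled model was introduced by \citet{fang} to study neural collapse~\citep{papyan}, and \citet{zhao} use soft targets to model next-token prediction. Our problem, its reduction to logits, and the recovery of the Gram matrices from the logits are taken from \citet{du}. Neural collapse with fewer dimensions than classes has been studied for one-hot labels and normalized vectors~\citep{lu,jiang,alcala}.

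For a quadratic loss, the effect of a rank constraint is given by the Eckart--Young theorem. \citet{karkada} and \citet{storan} use quadratic models to derive harmonic embeddings from symmetric word statistics. Closest to our question, \citet{chlon} compute the exact cost of symmetry under squared error and show that symmetry breaks when the rank cuts through an irreducible block. For softmax heads they give a quadratic approximation for flat targets, together with experiments in which peaked targets break symmetry even between blocks. We prove exact statements for the softmax loss. The counterexamples in \cref{thm:sharp} use their block-cutting mechanism.

Global optimality under rank constraints is usually proved from restricted strong convexity~\citep{zhu,ha}. We borrow the curvature bound for the set of low-rank matrices~\citep{barber} and the fact that rank-deficient minimizers solve the convex problem~\citep{burer,haeffele}. We also use the principle of symmetric criticality~\citep{palais} and the skeleton formula for a low-rank matrix~\citep{goreinov}. What we add is a way to control large logits on a few tokens or contexts without any entrywise constraint.

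\subsection{Preliminaries}

\paragraph{Normalization.}
Write $\E_i$, $\E_j$, and $\E$ for averages over tokens, contexts, and both. For $m\times n$ matrices, set $\langle X,X'\rangle=\E X_{ij}X'_{ij}$, $\|X\|=\langle X,X\rangle^{1/2}$, and $\|X\|_\infty=\max|X_{ij}|$. We write a singular value decomposition (SVD) as $X=\sum_k s_k(X)u_kv_k^\top$, where the $u_k$ and the $v_k$ are orthonormal for the averaged inner products. Thus $s_k(X)$ is the usual singular value divided by $\sqrt{mn}$, and is zero for $k>\rank X$. Put $\|X\|_\op=s_1(X)$ and $\|X\|_\nuc=\sum_ks_k(X)$. For a compact SVD, $u(i)$ and $v(j)$ denote the vectors $(u_k(i))_k$ and $(v_k(j))_k$, and $|\cdot|$ is their Euclidean length. We use the inequalities of Weyl and \citet{mirsky}:
\begin{equation}\label{eq:mirsky}
\max_k|s_k(X)-s_k(X')|\le\|X-X'\|_\op,\qquad \sum_k|s_k(X)-s_k(X')|\le\|X-X'\|_\nuc .
\end{equation}
A circulant matrix $X_{ij}=\sum_k\hat X(k)e^{2\pi\mathrm ik(i-j)/m}$ has singular values $|\hat X(k)|$. We call the frequency $k$ \emph{active} if $\hat X(k)\neq0$.

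\paragraph{The logit problem.}
Let $P=I_m-\boldsymbol1\boldsymbol1^\top/m$, and call $X$ \emph{centered} if $PX=X$. Scalar functions act on matrices entrywise. With $J$ the all-ones matrix, define
\[
\zeta_j(X)=\log\E_ie^{X_{ij}},\qquad a(X)_{ij}=e^{X_{ij}-\zeta_j(X)},\qquad F(X)=\E_j\zeta_j(X)-\langle mY,X\rangle,
\]
\[
K=mY-J,\qquad C(X)=mY-a(X)=-\nabla F(X),\qquad N(X)=a(X)-J-X .
\]
The objective in \eqref{eq:lp} equals $n(F(PWH)+\log m)$. Assume $E_W,E_H>0$. As $(W,H)$ ranges over feasible pairs, $PWH$ ranges over
\[
\mathcal Z_d=\{Z:\ PZ=Z,\ \rank Z\le d,\ \|Z\|_\nuc\le\beta\}.
\]
One inclusion is the Cauchy--Schwarz inequality, and the other follows by splitting an SVD between the two factors. Hence \eqref{eq:lp} amounts to minimizing $F$ on the compact set $\mathcal Z_d$. The set $\mathcal Z_m$ is convex and $F$ is strictly convex on it. We denote its minimizer by $Z^\infty$.

\paragraph{Curvature of the loss.}
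Let $\phi(x)=e^x-1-x$. A direct computation gives
\begin{equation}\label{eq:breg}
D(X,X'):=F(X')-F(X)+\langle C(X),X'-X\rangle=\E\bigl[a(X)\,\phi\bigl(\log a(X')-\log a(X)\bigr)\bigr].
\end{equation}
The Hessian of $F$ is the average over columns of the variance under the softmax. So if $X$ and $X'$ are centered with entries in $[-b,b]$, then
\begin{equation}\label{eq:curv}
\begin{gathered}
e^{-2b}\|X'-X\|^2\le 2D(X,X')\le e^{2b}\|X'-X\|^2,\\
\langle a(X')-a(X),X'-X\rangle\ge e^{-2b}\|X'-X\|^2,\qquad \|a(X')-a(X)\|\le e^{2b}\|X'-X\|.
\end{gathered}
\end{equation}

\paragraph{Symmetry.}
Let a finite group $\mathcal G$ permute the tokens and the contexts. A matrix is \emph{invariant} if $X_{gi,gj}=X_{ij}$ for all $g\in\mathcal G$. Circulant targets, group-orbit targets, and concatenations of orbits of one group are all of this form.

\begin{definition}[Transfer and Breaking]
Let $Y$ be invariant. Symmetry \emph{transfers} in dimension $d$ if $F$ has a unique minimizer $Z^*$ on $\mathcal Z_d$, which is then invariant. Symmetry \emph{breaks} if no minimizer is invariant.
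\end{definition}

Suppose symmetry transfers and, as \citet{du} assume, both constraints in \eqref{eq:lp} are active at every optimum. Then $\|Z^*\|_\nuc=\beta$, since otherwise splitting the SVD of $Z^*$ would leave slack. For an optimal pair and an ordinary compact SVD $Z^*=U\Sigma V^\top$, equality therefore holds in $\operatorname{tr}\Sigma=\langle W^\top U,HV\rangle_F\le\|W\|_F\|H\|_F$. This forces $W=UU^\top W$, $H=HVV^\top$, and $W^\top U=\sqrt{E_W/E_H}\,HV$. Hence $WH=Z^*$ and
\begin{equation}\label{eq:gram}
WW^\top=\sqrt{E_W/E_H}\,(Z^*Z^{*\top})^{1/2},\qquad H^\top H=\sqrt{E_H/E_W}\,(Z^{*\top}Z^*)^{1/2}.
\end{equation}
Both Gram matrices are then invariant. We therefore state our theorems for the logits, where the active constraint assumption is not needed.

\section{Symmetry Transfer I: Light Spectral Tails}

We measure the distance between two predictions by
\[
\Psi(X,X')=\E\,\psi\bigl(\log a(X')-\log a(X)\bigr),\qquad \psi(x)=\min\{x^2,|x|\}.
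\]
For centered matrices, it vanishes only when $X=X'$. Since $\phi\ge\psi/3$ and $\psi(x+x')\le4\psi(x)+4\psi(x')$,
\begin{equation}\label{eq:psi}
D(X,X')\ge\tfrac13e^{-2\|X\|_\infty}\Psi(X,X'),\qquad \Psi(X',X'')\le4\Psi(X,X')+4\Psi(X,X'').
\end{equation}

\begin{theorem}[Symmetry Transfer under a Rank Constraint]\label{thm:tail}
For all $B,q\ge1$ there is $c=c(B,q)>0$ with the following property. Let $Y$ be invariant under a finite group whose token orbits have at least $m/q$ elements and whose context orbits have at least $n/q$ elements. Suppose $\|Z^\infty\|_\nuc\le B$, and put $\ell_k=s_k(Z^\infty)$. If $d\ge1$ satisfies
\begin{equation}\label{eq:tail}
\tau:=\sum_{k>d}\ell_k\le\frac{c\,\ell_d}{\sqrt{1+\|K\|_\nuc}},
\end{equation}
then symmetry transfers in dimension $d$. The minimizer satisfies $\|Z^*-Z^\infty\|\le\tau/c$ and
\begin{equation}\label{eq:growth}
F(Z)-F(Z^*)\ge c\,\Psi(Z^*,Z)\qquad\text{for all }Z\in\mathcal Z_d .
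\end{equation}
Furthermore, if $Y'$ is any target matrix, symmetric or not, then every minimizer $Z'\in\mathcal Z_d$ for $Y'$ satisfies $\Psi(Z^*,Z')\le(2\beta/c)\|m(Y'-Y)\|_\op$.
\end{theorem}

One may always take $B=\max\{1,\beta\}$. For a single cyclic or 2-transitive block, $q=1$.

\begin{proof}[Proof of \cref{thm:tail}]
Step 1 constructs an invariant candidate. Step 2 isolates the part of its gradient that violates the convex optimality condition. Steps 3 and 4 compare the candidate with distant and nearby competitors, respectively.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$ and $q$. Put $C_\infty=C(Z^\infty)$. \Cref{lem:kkt}, applied to $\mathcal Z_m$, gives $\lambda_\infty\ge\|C_\infty\|_\op$ with $\langle C_\infty,Z^\infty\rangle=\lambda_\infty\beta$. Thus for $Z\in\mathcal Z_d$,
\begin{equation}\label{eq:two}
F(Z)-F(Z^\infty)=D(Z^\infty,Z)+\bigl(\lambda_\infty\beta-\langle C_\infty,Z\rangle\bigr),
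\end{equation}
and both terms are nonnegative. By \cref{lem:inv}, $\|Z^\infty\|_\infty\le qB$. If $\tau=0$, then $Z^*=Z^\infty$, and \eqref{eq:growth} follows from \eqref{eq:two} and \eqref{eq:psi}. So assume $\tau>0$, and put
\[
A=1+\|K\|_\nuc,\qquad \gamma=\sqrt A\,\tau/\ell_d .
\]
We may take $\gamma$ as small as we wish in terms of $B$ and $q$. Since $d\ell_d\le B$, we have $d\tau\le\gamma B$.

\paragraph{Step 1 (Constructing an invariant candidate).}
Obtain $Z_0$ from $Z^\infty$ by deleting the singular values beyond the $d$-th and adding $\tau/d$ to each of the first $d$. Since $\ell_{d+1}\le\tau<\ell_d$, \cref{lem:inv} shows that $Z_0$ is invariant. It has the same nuclear norm as $Z^\infty$, and $\|Z_0-Z^\infty\|^2\le2\tau^2$. By \cref{lem:kkt}, $\langle C_\infty,Z_0\rangle=\lambda_\infty\beta$. Hence \eqref{eq:two} and \eqref{eq:curv} give $F(Z_0)-F(Z^\infty)\lesssim\tau^2$.

Let $Z^*$ minimize $F$ over the invariant $Z\in\mathcal Z_d$ with $\|Z\|_\nuc\le2B$. Then $\|Z^*\|_\infty\le2qB$ and $F(Z^*)\le F(Z_0)$, so
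\begin{equation}\label{eq:close}
F(Z^*)-F(Z^\infty)\lesssim\tau^2,\qquad \|Z^*-Z^\infty\|\lesssim\tau,\qquad \lambda_\infty\beta-\langle C_\infty,Z^*\rangle\lesssim\tau^2 .
\end{equation}
In particular, $\|Z^*-Z_0\|_\nuc\le\sqrt{2d}\,\|Z^*-Z_0\|\lesssim\gamma$. For small $\gamma$ this gives $\|Z^*\|_\nuc<2B$, so $Z^*$ is a local minimizer among all invariant elements of $\mathcal Z_d$. Also $s_d(Z^*)\ge\ell_d/2\ge\tau$ by \eqref{eq:mirsky}. From now on, $Z^*_{ij}=u(i)^\top\Sigma v(j)$ denotes its compact SVD.

\paragraph{Step 2 (Isolating the excess gradient).}
Let $C=C(Z^*)$. By \cref{lem:kkt}, $C=\lambda\sum_{k\le d}u_kv_k^\top+C_\perp$. By \eqref{eq:curv}, $\|C-C_\infty\|\lesssim\tau$. Together with \eqref{eq:close}, this gives
\[
\lambda\|Z^*\|_\nuc=\langle C,Z^*\rangle\ge\bigl(\lambda_\infty-O(\tau)\bigr)\|Z^*\|_\nuc-O(\tau^2).
\]
Since $\|Z^*\|_\nuc\ge\tau$, we get $\lambda\ge\lambda_\infty-O(\tau)$, and therefore $\|C\|_\op\le\lambda+O(\tau)$.

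Obtain $T$ from $C$ by replacing each singular value $s$ with $(s-\lambda)_+$. Then $T$ is invariant and centered, and $u_k^\top T=0$ and $Tv_k=0$ for $k\le d$. By \cref{lem:inv}, $\|T\|_\nuc\le\|K\|_\nuc+\|a(Z^*)-J\|_\nuc\lesssim A$. Using $\|T\|^2\le\|T\|_\op\|T\|_\nuc$ and \cref{lem:inv} again,
\begin{equation}\label{eq:T}
\|T\|_\op\lesssim\tau,\qquad \max_i\E_jT_{ij}^2+\max_j\E_iT_{ij}^2\lesssim A\tau,\qquad \|T\|_\infty\lesssim A .
\end{equation}
For $Z\in\mathcal Z_d$ we have $\langle C-T,Z\rangle\le\lambda\beta=\langle C,Z^*\rangle$. Hence \eqref{eq:breg} gives
\begin{equation}\label{eq:reduce}
F(Z)-F(Z^*)\ge D(Z^*,Z)-\langle T,Z\rangle .
\end{equation}

\paragraph{Step 3 (Distant competitors).}
Fix $Z\in\mathcal Z_d$ and put $\xi=\Psi(Z^*,Z)$. By \eqref{eq:psi}, \eqref{eq:two}, and \eqref{eq:close},
\[
\xi\le4\Psi(Z^\infty,Z)+4\Psi(Z^\infty,Z^*)\le c_1\bigl(F(Z)-F(Z^*)\bigr)+c_2\tau^2,
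\]
where $c_1,c_2>0$ depend only on $B$ and $q$. This proves \eqref{eq:growth} when $\xi\ge2c_2\tau^2$.

\paragraph{Step 4 (Nearby competitors).}
Now let $\xi<2c_2\tau^2$. Individual entries of $Z$ may still be very large. Write $\log a(Z)-\log a(Z^*)=\Delta^1+\Delta^2$, where $\Delta^1$ keeps the entries of absolute value at most one. Then $\|\Delta^1\|^2\le\xi$ and $\E|\Delta^2_{ij}|\le\xi$, and each column of $Z-Z^*-\Delta^1-\Delta^2$ is constant. Since $\E_iu(i)=0$, the $d\times d$ matrix $S=\E[Z_{ij}u(i)v(j)^\top]$ satisfies
\[
S-\Sigma=\E\bigl[(\Delta^1+\Delta^2)_{ij}\,u(i)v(j)^\top\bigr].
\]
As $|u(i)|^2,|v(j)|^2\le qd$, the ordinary spectral norm of $S-\Sigma$ is at most $\sqrt\xi+qd\xi\lesssim\tau$. For small $\gamma$, $S$ is therefore invertible, and $S^{-1}$ has spectral norm at most $4/\ell_d$.

The rank constraint now determines $Z$ from its averages against $u$ and $v$:
\begin{equation}\label{eq:skel}
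Z_{ij}=f(i)^\top S^{-1}\tilde f(j),\qquad f(i)=\E_jZ_{ij}v(j),\qquad \tilde f(j)=\E_iZ_{ij}u(i).
\end{equation}
To check this, write $Z_{ij}=w_i^\top h_j$ with $w_i,h_j\in\mathbb R^d$. Put $S_1=\E_iu(i)w_i^\top$ and $S_2=\E_jh_jv(j)^\top$. Then $S=S_1S_2$, $f(i)^\top=w_i^\top S_2$, and $\tilde f(j)=S_1h_j$.

For $\alpha=1,2$, let $f_\alpha(i)=\E_j\Delta^\alpha_{ij}v(j)$ and $\tilde f_\alpha(j)=\E_i\Delta^\alpha_{ij}u(i)$. Then $f=\Sigma u+f_1+f_2$ up to a constant vector, and $\tilde f=\Sigma v+\tilde f_1+\tilde f_2$. Since $T$ annihilates constants and $u$ on the left and $v$ on the right, \eqref{eq:skel} gives
\[
\langle T,Z\rangle=\E\bigl[T_{ij}\,(f_1+f_2)(i)^\top S^{-1}(\tilde f_1+\tilde f_2)(j)\bigr].
\]
Bessel's inequality gives $\E|f_1|^2,\E|\tilde f_1|^2\le\xi$. We also have $\E|f_2|,\E|\tilde f_2|\le\sqrt{qd}\,\xi$. Apply the three bounds in \eqref{eq:T} to the $(1,1)$ term, the two mixed terms, and the $(2,2)$ term, respectively:
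\[
\langle T,Z\rangle\lesssim\frac{\tau\xi+\sqrt{A\tau d}\,\xi^{3/2}+Ad\,\xi^2}{\ell_d}
\lesssim\bigl(\gamma+\gamma\sqrt{d\tau}+\gamma^2d\ell_d\bigr)\xi\lesssim\gamma\xi .
\]
On the other hand, $D(Z^*,Z)\ge e^{-4qB}\xi/3$. For small $\gamma$, \eqref{eq:reduce} yields \eqref{eq:growth}. In particular, $Z^*$ is the unique minimizer on $\mathcal Z_d$.

Finally, for any $\tau\ge0$, optimality of $Z'$ for $Y'$ gives
\[
F(Z')-F(Z^*)\le\langle m(Y'-Y),Z'-Z^*\rangle\le2\beta\|m(Y'-Y)\|_\op .
\]
Combining this with \eqref{eq:growth} proves the last claim.
\end{proof}

\paragraph{Example.}
Fix any $\kappa>0$ and let $\beta\ge\kappa+1$. For $m\ge3$, let $Y_{ij}$ be proportional to $\exp(\kappa\cos\theta+f(\theta))$, where $\theta=2\pi(i-j)/m$ and $f$ is a real Fourier series whose coefficients have absolute sum at most $\varepsilon\le1$. Then $Z^\infty=P\log Y$, which can have rank $m-1$. For $d=2$ we have $\ell_2\ge\kappa/2-\varepsilon$ and $\tau\le\varepsilon$, and \cref{lem:inv} gives $\|K\|_\nuc\le e^{\kappa+1}$. So once $\varepsilon$ is small in terms of $\kappa$ alone, the optimal centered logits in dimension two are exactly circulant for every $m$.

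\section{Symmetry Transfer II: Spectral Gaps}

\Cref{thm:tail} allows peaked targets but needs a steep drop in the spectrum. For targets near the uniform distribution, a gap that is small compared with the singular values themselves can suffice. Define
\[
\chi^2=\max\Bigl\{\max_i\E_jK_{ij}^2,\ \max_j\E_iK_{ij}^2\Bigr\},\qquad \eta=\min\Bigl\{\tfrac12,\ \min_{i,j}mY_{ij}\Bigr\}.
\]
If $Y$ is the orbit of $\boldsymbol y$ under a transitive group, then $\chi^2=m\sum_iy_i^2-1$.

\begin{theorem}[Symmetry Transfer at Every Budget]\label{thm:gap}
Let $Y$ be any target matrix with $\chi,\eta>0$, and write $s_k=s_k(K)$. Suppose
\begin{equation}\label{eq:gap}
\delta:=s_d-s_{d+1}\ge50\chi^2/\eta .
\end{equation}
Then for all $E_W,E_H>0$, $F$ has a unique minimizer $Z^*$ on $\mathcal Z_d$. For every permutation $g$ of the tokens and of the contexts, acting by $(gX)_{gi,gj}=X_{ij}$,
\begin{equation}\label{eq:lip}
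\|gZ^*-Z^*\|\le\frac{3s_d}{2\delta}\,\|gK-K\| .
\end{equation}
In particular, every symmetry of $Y$ is a symmetry of $Z^*$.
\end{theorem}

\begin{proof}[Proof of \cref{thm:gap}]
Step 1 bounds the nonlinear part of the softmax at any minimizer. Steps 2 and 3 turn this into an entrywise bound on the logits. Step 4 compares the curvature of the loss with that of the rank constraint.

Put $\omega=\chi^2/\eta$. Since $50\omega\le\delta\le\|K\|\le\chi$, we have $\chi\le\eta/50\le1/100$ and $\omega\le\chi/50\le1/5000$. Let $Z$ be any minimizer, and let $C=C(Z)$ and $\lambda$ be as in \cref{lem:kkt}.

\paragraph{Step 1 (Bounding the nonlinearity).}
For $y\ge\eta$ and all real $x$,
\begin{equation}\label{eq:scalar}
x(e^x-y)\ge\phi(x)-(y-1)x\ge\eta\phi(x)-2(y-1)^2 .
\end{equation}
The first inequality is $xe^x\ge e^x-1$. For the second, note that the convex conjugate of $\phi$ is $(1+t)\log(1+t)-t\le t^2$ for $t\ge-1$. Thus $tx\le\phi(x)+t^2$. Apply this with $t=(y-1)/(1-\eta)$ and multiply by $1-\eta\ge1/2$.

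By \cref{lem:kkt}, every row mean and column mean of $C_{ij}Z_{ij}$ is nonnegative. Write $\zeta_j=\zeta_j(Z)\ge0$. Since $C$ is centered, $\E_iC_{ij}(Z_{ij}-\zeta_j)\ge0$ as well. Apply \eqref{eq:scalar} with $x=Z_{ij}-\zeta_j$ and $y=mY_{ij}$, and average over $i$:
\[
\zeta_j=\E_i\phi(Z_{ij}-\zeta_j)\le2\omega,\qquad\text{so}\qquad \E_i\phi(Z_{ij})=e^{\zeta_j}-1\le2.5\,\omega .
\]
Next apply \eqref{eq:scalar} with $x=Z_{ij}$ and $y=mY_{ij}e^{\zeta_j}$, multiply by $e^{-\zeta_j}$, and average over $j$:
\[
\eta\,\E_je^{-\zeta_j}\phi(Z_{ij})\le2\,\E_je^{\zeta_j}(K_{ij}+1-e^{-\zeta_j})^2\le2e^{2\omega}(\chi+2\omega)^2 .
\]
Hence $\E_j\phi(Z_{ij})\le2e^{4\omega}(1.04)^2\omega\le2.5\,\omega$. So $Z$ lies in the convex set $\mathcal B$ of centered matrices $X$ for which all row and column means of $\phi(X)$ are at most $b=2.5\,\omega$.

For $X\in\mathcal B$ we have $N(X)_{ij}=\phi(X_{ij})-(1-e^{-\zeta_j(X)})e^{X_{ij}}$ and $0\le1-e^{-\zeta_j(X)}\le b$. Since $e^x\le2\phi(x)+2\log2$, all row and column means of $|N(X)|$ are at most $b+b(2b+2\log2)\le6\omega$. The Schur test gives
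\begin{equation}\label{eq:N}
\|N(X)\|_\op\le6\omega\qquad\text{for all }X\in\mathcal B .
\end{equation}

\paragraph{Step 2 (The leading singular vectors are spread out).}
Let $M=Z+C=K-N(Z)$. By \cref{lem:kkt}, it has an SVD $M=\sum_kt_ku_kv_k^\top$, with $t_k$ nonincreasing, in which $Z=\sum_kz_ku_kv_k^\top$ and each $z_k\ge0$ is either $0$ or $t_k-\lambda$. By \eqref{eq:mirsky}, $|t_k-s_k|\le6\omega$. Hence $t_d\ge44\omega$ and $t_d-t_{d+1}\ge38\omega$.

Let $\Gamma$ be the largest length of the vectors $(t_ku_k(i))_{k\le d}$ and $(t_kv_k(j))_{k\le d}$ over all $i$ and $j$. We have
\[
t_ku_k(i)=\E_jK_{ij}v_k(j)-\E_jN(Z)_{ij}v_k(j),
\]
and similarly for $v_k$. Bessel's inequality for the first term and the bound on the means of $|N(Z)|$ for the second give $\Gamma\le\chi+6\omega\Gamma/t_d$. Thus $\Gamma^2\le2\chi^2\le\omega$.

Now let $X=\sum_{k\le d}x_ku_kv_k^\top$ with $0\le x_k\le t_k$. Its rows and columns have mean square at most $\Gamma^2$, and
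\begin{equation}\label{eq:sup}
\|X\|_\infty\le\Gamma^2/t_d\le\omega/t_d\le1 .
\end{equation}
It is centered because $M$ is. Since $\phi(x)\le x^2$ for $|x|\le1$, we conclude that $X\in\mathcal B$.

\paragraph{Step 3 (A minimizer uses only the leading directions).}
Suppose $\theta=\sum_{k>d}z_k>0$. At most $d$ of the $z_k$ are nonzero, so we can move each nonzero $z_k$ with $k>d$ to its own unused index in $\{1,\dots,d\}$. The resulting matrix $X$ has the same singular values as $Z$, so $X\in\mathcal Z_d$ and $\|X\|=\|Z\|$. By Step 2, $X\in\mathcal B$. Along the segment $Z_t=Z+t(X-Z)$ we have $\nabla F(Z_t)=Z_t-M+N(Z_t)-N(Z)$. Integrating, and using \eqref{eq:N} and $\|X-Z\|_\nuc=2\theta$, we find
\[
F(X)-F(Z)\le-\langle M,X-Z\rangle+24\omega\theta\le-(t_d-t_{d+1})\theta+24\omega\theta<0 .
\]
This is a contradiction. So $\theta=0$, and \eqref{eq:sup} applies to $Z$. Put $\varrho=\delta/s_d$. Since $t_d\ge s_d-6\omega\ge0.88s_d$,
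\begin{equation}\label{eq:rho}
\|Z\|_\infty\le\varrho/44,\qquad \frac{t_{d+1}}{t_d}\le\frac{s_{d+1}+6\omega}{s_d-6\omega}\le1-0.76\varrho .
\end{equation}

\paragraph{Step 4 (Uniqueness and stability).}
We claim that every $Z'\in\mathcal Z_d$ satisfies
\begin{equation}\label{eq:concave}
\langle C,Z'-Z\rangle\le\tfrac12(1-0.76\varrho)\|Z'-Z\|^2 .
\end{equation}
If $\|C\|_\op\le\lambda$, the left side is nonpositive. Otherwise \cref{lem:kkt} shows that $\rank Z=d$, so $s_d(Z)=t_d-\lambda$ and $\|C_\perp\|_\op=t_{d+1}>\lambda$. Put $Q=C_\perp/t_{d+1}$. The matrix $C-(t_{d+1}-\lambda)Q$ has operator norm $\lambda$, so
\[
\langle C,Z'-Z\rangle\le(t_{d+1}-\lambda)\langle Q,Z'\rangle .
\]
By the Eckart--Young theorem, $Z$ is a nearest matrix of rank at most $d$ to $Z+s_d(Z)Q$. Expanding $\|Z+s_d(Z)Q-Z'\|^2\ge\|s_d(Z)Q\|^2$ gives $2s_d(Z)\langle Q,Z'\rangle\le\|Z'-Z\|^2$. Since $(t_{d+1}-\lambda)/(t_d-\lambda)\le t_{d+1}/t_d$, the claim follows.

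The target $gY$ has the same $s_k$, $\chi$, and $\eta$ as $Y$. Let $Z'$ be any minimizer for $gY$, and add \eqref{eq:concave} to its counterpart for $Z'$:
\[
\langle K-gK,Z'-Z\rangle+\langle a(Z')-a(Z),Z'-Z\rangle\le(1-0.76\varrho)\|Z'-Z\|^2 .
\]
By \eqref{eq:curv} and \eqref{eq:rho}, the second term is at least $(1-\varrho/22)\|Z'-Z\|^2$. Therefore $\frac23\varrho\|Z'-Z\|\le\|gK-K\|$. Taking $g$ to be the identity gives uniqueness, and taking $Z'=gZ$ gives \eqref{eq:lip}.
\end{proof}

\paragraph{Remark.}
For circulant $Y$, the proof identifies the minimizer. An active frequency $k$ of $Z^*$ has $|\hat M(k)|\ge t_d$, so $|\hat K(k)|\ge s_d-12\omega>s_{d+1}$. Thus $Z^*$ solves the convex program in Theorem 1 of \citet{du}, restricted to the $d$ frequencies at which $|\hat K|$ is largest.

\medskip
For a quadratic loss, any positive gap would suffice. For the softmax, the order $\chi^2$ in \eqref{eq:gap} is necessary.

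\begin{theorem}[Symmetry Breaking in Spite of a Gap]\label{thm:sharp}
Let $m$ be even and $3\le d\le m-2$. There is a circulant target with $\eta=1/2$ and
\[
s_d(K)-s_{d+1}(K)\ge\chi^2/(18\eta)>0
\]
for which symmetry breaks in dimension $d$ for every $\beta\ge1$.
\end{theorem}

\begin{proof}[Proof of \cref{thm:sharp}]
Let $\theta=2\pi(i-j)/m$ and $k_0=\lceil d/2\rceil$, so that $2\le k_0<m/2$. Define $Y=a(L)/m$, where
\[
L_{ij}=2\varepsilon\cos\theta+\varepsilon^2\Bigl(2\alpha\cos2\theta+\alpha'\cos\frac{m\theta}2+4\sum_{k=3}^{k_0}\cos k\theta\Bigr).
\]
Take $(\alpha,\alpha')=(-\frac12,\frac14)$ for odd $d$ and $(\alpha,\alpha')=(\frac14,\frac12)$ for even $d$. Let $\varepsilon\to0$ with $m$ fixed. Then $K_{ij}=L_{ij}+\varepsilon^2\cos2\theta+O(\varepsilon^3)$. Up to $O(\varepsilon^3)$, the singular values of $K$ are $\varepsilon$ twice, $2\varepsilon^2$ with multiplicity $2(k_0-2)$, $|\alpha+\frac12|\varepsilon^2$ twice, $\alpha'\varepsilon^2$ once, and zeros. In both cases the $d$-th gap is $(\frac14+o(1))\varepsilon^2$, while $\chi^2=(2+o(1))\varepsilon^2$. This gives the stated inequality.

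We have $F(Z)-F(L)=D(L,Z)$, and a rank-$d$ truncated SVD $L_d$ of $L$ is feasible. So every minimizer $Z$ has $D(L,Z)\to0$, and hence $Z\to0$, uniformly in $\beta\ge1$. By \eqref{eq:curv}, $\|Z-L\|^2\le(1+o(1))\|L_d-L\|^2$.

For odd $d$, $L$ has rank $d+2$ and $\|L_d-L\|^2=\frac5{16}\varepsilon^4$. A real circulant matrix of rank at most $d$ must omit a pair $\pm k$ of active frequencies of $L$, so its squared distance from $L$ is at least $\frac12\varepsilon^4$. For even $d$, $L$ has rank $d+1$ and $\|L_d-L\|^2=\frac1{16}\varepsilon^4$. A circulant matrix must omit a pair or the frequency $m/2$, at a cost of at least $\frac18\varepsilon^4$. In neither case can $Z$ be circulant for small $\varepsilon$.
\end{proof}

For even $d$, these examples have $Z^\infty=L$, $\tau=\ell_d$, and $\|K\|_\nuc\to0$. So symmetry need not transfer if \eqref{eq:tail} is assumed only with some $c>1$.

\section{Symmetry Transfer III: The Critical Dimension}

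Let $\dc$ be the least integer such that symmetry transfers in every dimension $d\ge\dc$. The result of \citet{du} gives $\dc\le m-1$. We now find its true size for cyclic targets of finite range.

Fix a finitely supported distribution $p$ on $\mathbb Z$, with variance $V_p$, such that the differences of its support points generate $\mathbb Z$. Let $n=m$, and let $Y_{ij}$ be the probability under $p$ of the residue class $i-j$ modulo $m$. The weekday example of \citet{du} has probabilities $0.5,0.3,0.2$ at offsets $1,2,3$, so that $V_p=0.61$.

\begin{theorem}[Cube-Root Law]\label{thm:crit}
Let $m\to\infty$ with budgets satisfying $m^2\beta\to\infty$, and put
\[
r_0=\Bigl(\frac{3m^2\beta}{\pi^2V_p}\Bigr)^{1/3}=\Bigl(\frac{3m\sqrt{E_WE_H}}{\pi^2V_p}\Bigr)^{1/3}.
\]
\begin{itemize}
\item[(i)] We have $\dc=O\bigl(m^{2/3}(e^\beta-1)^{1/3}\bigr)$, with a constant depending only on $p$.
\item[(ii)] If $\beta$ stays bounded, then $\dc=\Theta(r_0)$, and for large $m$ symmetry breaks in dimension $\dc-1$.
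\item[(iii)] If $\beta\to0$, then $\dc=(1+o(1))\,r_0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of \cref{thm:crit}]
Let $r=\rank Z^\infty$. For $d\ge r$ we have $Z^\infty\in\mathcal Z_d$, so $\dc\le r$. Steps 1 and 2 bound $r$ from above and below. Step 3 shows that $\dc=r$, and Step 4 finds the constant.

The characteristic function of $p$ satisfies $|\hat p(t)|<1$ for $0<|t|\le\pi$, and $1-|\hat p(t)|\sim V_pt^2/2$ as $t\to0$. For $k\ne0$ we have $|\hat K(k)|=|\hat p(2\pi k/m)|$. So the ordered singular values $s_k=s_k(K)$ satisfy
\begin{equation}\label{eq:spec}
c_1\frac{k^2}{m^2}\le1-s_k\le c_2\frac{k^2}{m^2}\quad(1\le k<m),\qquad 1-s_k\sim\frac{\pi^2V_pk^2}{2m^2}\quad(k\to\infty,\ k=o(m)),
\end{equation}
where $c_1,c_2>0$ depend only on $p$. Let $C$ and $\lambda$ be given by \cref{lem:kkt} for $Z^\infty$. Then $s_1(C)=\dots=s_r(C)=\lambda$. For large $m$ the target has zero entries, so $C\ne0$. Hence $\lambda>0$ and $\|Z^\infty\|_\nuc=\beta$.

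\paragraph{Step 1 (Upper bound).}
Since $K-C=a(Z^\infty)-J$, \eqref{eq:mirsky} and \cref{lem:inv} give
\[
\sum_{k\le r/2}(s_k-s_{r+1-k})\le\sum_{k\le r}|s_k-\lambda|\le e^\beta-1 .
\]
Choose $0<\alpha\le1/2$ with $c_2\alpha^2\le c_1/8$. By \eqref{eq:spec}, each term on the left with $k\le\alpha r$ is at least $c_1r^2/(8m^2)$. Thus $\lfloor\alpha r\rfloor r^2\le8m^2(e^\beta-1)/c_1$, which proves (i).

\paragraph{Step 2 (Lower bound).}
From now on $\beta$ is bounded, so $r_0\to\infty$, $r_0=o(m)$, and $r=O(r_0)$. For centered $X$ we have $F(X)=D(0,X)-\langle K,X\rangle$. Given an integer $l=\Theta(r_0)$, let $X_l$ be the circulant matrix whose coefficients at $\pm1,\dots,\pm l$ have modulus $\beta/(2l)$ and the phases of $\hat K$, and whose other coefficients vanish. Then $X_l\in\mathcal Z_{2l}$, and \eqref{eq:curv} gives
\begin{equation}\label{eq:test}
F(X_l)\le e^{2\beta}\frac{\beta^2}{4l}-\beta\bigl(1-O(l^2/m^2)\bigr)=-\beta+O(\beta^2/r_0).
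\end{equation}
On the other hand, $s_1\le1$ and $\|Z^\infty\|^2\ge\beta^2/r$, so $F(Z^\infty)\ge-\beta+e^{-2\beta}\beta^2/(2r)$. Hence $r=\Theta(r_0)$.

\paragraph{Step 3 (Symmetry breaks in dimension $r-1$).}
Let $Z$ be a circulant minimizer in dimension $r$ or $r-1$. We show that its rank is even for large $m$. Comparing with \eqref{eq:test} for $l=\lfloor(r-1)/2\rfloor$ gives $D(0,Z)=o(1)$ and $\langle K,Z\rangle\ge(1-o(1))\beta$. By the second estimate, some active frequency of $Z$ has $|\hat K(k)|=1-o(1)$. By the first estimate and \eqref{eq:curv}, $\|C(Z)-K\|=o(1)$. \Cref{lem:kkt} shows that the Fourier coefficients of $C(Z)$ have the same modulus at all active frequencies of $Z$. So all these frequencies have $|\hat K(k)|=1-o(1)$. As $|\hat p(\pi)|<1$, the frequency $m/2$ is not among them. They therefore come in pairs, and $\rank Z$ is even.

In particular, $r$ is even. A minimizer in dimension $r-1$ has rank exactly $r-1$, since otherwise \cref{lem:kkt} would make it equal to $Z^\infty$. Hence it is not circulant. This shows $\dc=r$ and proves (ii).

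\paragraph{Step 4 (The constant).}
Let $\beta\to0$, and let $t_k$ be the singular values of $Z^\infty+C=K-N(Z^\infty)$. By \cref{lem:kkt}, $t_k>\lambda$ exactly when $k\le r$, and $\sum_k(t_k-\lambda)_+=\beta$. By \eqref{eq:mirsky} and \cref{lem:inv},
\begin{equation}\label{eq:small}
\sum_k|t_k-s_k|\le(1+\beta)\phi(\beta)=o(\beta).
\end{equation}
Thus $\sum_k(s_k-\lambda)_+\sim\beta$. Put $\gamma_0=\pi^2V_pr_0^2/(2m^2)=3\beta/(2r_0)$. For fixed $x>0$, \eqref{eq:spec} gives
\[
\sum_k(s_k-1+x\gamma_0)_+\sim\gamma_0r_0\int_0^\infty(x-t^2)_+\,dt=x^{3/2}\beta .
\]
By monotonicity, $1-\lambda\sim\gamma_0$. Hence $s_k-\lambda=(1-k^2/r_0^2+o(1))\gamma_0$, uniformly for $r_0/2\le k\le2r_0$.

Suppose $|r/r_0-1|\ge2\varepsilon$ along a subsequence, for some $0<\varepsilon<1/4$. Then for $(1+o(1))\varepsilon r_0$ indices $k$ between $r_0$ and $r$, the number $\lambda$ lies between $s_k$ and $t_k$, and $|s_k-\lambda|\ge\varepsilon\gamma_0$. These indices contribute at least $(\frac32+o(1))\varepsilon^2\beta$ to \eqref{eq:small}, a contradiction. This proves (iii).
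\end{proof}

\section{Conclusions}

We have shown that exact symmetry transfer in the layer-peeled model does not require the logit problem to be convex. It holds when the convex solution has a light spectral tail, and it holds at all budgets when the target has a spectral gap of order $\chi^2/\eta$. Under active constraints, \eqref{eq:gram} carries the symmetry to the output projections and the context embeddings. For cyclic targets of finite range and embeddings of length of order one, the critical dimension is of order $m^{2/3}$.

Several questions remain. The constant from our proof of \cref{thm:tail} deteriorates exponentially in $qB$, and we do not know the best dependence on $\|K\|_\nuc$, which can be of order $m$ for sparse targets. Condition \eqref{eq:gap} has the optimal order in $\chi$, but it can hold only for targets close to uniform. Finally, \cref{thm:crit} does not say which even dimensions below $\dc$ have circulant minimizers, and we have no matching lower bound for part (i) when $\beta\to\infty$.

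\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Invariant Matrices]\label{lem:inv}
Suppose the token and context orbits have at least $m/q$ and $n/q$ elements, respectively. Let $X$ be invariant, with compact SVD $X=\sum_{k\le r}s_ku_kv_k^\top$, and put $x=q\|X\|_\nuc$.
\begin{itemize}
\item[(i)] For every real function $f$, the matrix $\sum_{k\le r}f(s_k)u_kv_k^\top$ is invariant.
\item[(ii)] We have $|u(i)|^2,|v(j)|^2\le qr$ and $\|X\|_\infty\le x$. Every row and column of $X$ has mean square at most $q\|X\|^2$.
\item[(iii)] If $X$ is centered, then $\|a(X)-J\|_\nuc\le e^x-1$ and $\|N(X)\|_\nuc\le(1+x)\phi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of \cref{lem:inv}]
Let $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$. For $g\in\mathcal G$, the formula $X_{ij}=u(gi)^\top\Sigma v(gj)$ is another compact SVD. So there is an orthogonal matrix $O_g$, commuting with $\Sigma$, such that
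\begin{equation}\label{eq:rep}
u(gi)=O_gu(i),\qquad v(gj)=O_gv(j).
\end{equation}
This gives (i). A nonnegative function that is constant on orbits is at most $q$ times its mean. Applying this to $|\Sigma^\alpha u(i)|^2$ and $|\Sigma^\alpha v(j)|^2$ for $\alpha=0,\frac12,1$ gives (ii).

For (iii), put $w_i=\Sigma^{1/2}u(i)$ and $h_j=\Sigma^{1/2}v(j)$, so that $|w_i|^2,|h_j|^2\le x$. The $k$-th entrywise power of $X$ has entries $(w_i^{\otimes k})^\top h_j^{\otimes k}$, so its nuclear norm is at most $x^k$. Let $\Lambda=\operatorname{diag}(e^{-\zeta_j(X)})$. Since $e^{\zeta_j(X)}=1+\E_i\phi(X_{ij})$, the diagonal entries of $\Lambda$ lie in $(0,1]$ and are at least $1-\phi(x)$. Now
\[
a(X)-J=P(e^X-J)\Lambda,\qquad N(X)=P\phi(X)\Lambda-X(I-\Lambda),
\]
and both bounds follow by summing the exponential series.
\end{proof}

\begin{lemma}[First-Order Conditions]\label{lem:kkt}
Let $Z$ minimize $F$ on $\mathcal Z_d$, with compact SVD $Z=\sum_{k\le r}s_ku_kv_k^\top$, and let $C=C(Z)$. There is $\lambda\ge0$ such that
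\begin{equation}\label{eq:kkt}
C=\lambda\sum_{k\le r}u_kv_k^\top+C_\perp,\qquad u_k^\top C_\perp=0,\qquad C_\perp v_k=0,\qquad \langle C,Z\rangle=\lambda\|Z\|_\nuc=\lambda\beta .
\end{equation}
All row and column means of $C_{ij}Z_{ij}$ are nonnegative. If $r<d$, then $\|C\|_\op\le\lambda$ and $Z=Z^\infty$. When $Y$ is invariant, \eqref{eq:kkt} also holds for any local minimizer of $F$ among the invariant elements of $\mathcal Z_d$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:kkt}]
If $Z=0$, take $\lambda=0$. Otherwise let $w_i=\Sigma^{1/2}u(i)$ and $h_j=\Sigma^{1/2}v(j)$. Any vectors $w_i',h_j'\in\mathbb R^r$ with $\frac12(\E_i|w'_i|^2+\E_j|h'_j|^2)\le\beta$ give a matrix $(w_i'^\top h'_j)$ whose centering lies in $\mathcal Z_d$ and has the same loss. So $(w,h)$ minimizes the loss under this single constraint, whose gradient at $(w,h)$ is nonzero. The Lagrange conditions give $\lambda\ge0$ with $\lambda(\beta-\|Z\|_\nuc)=0$ and
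\[
\E_jC_{ij}h_j=\lambda w_i,\qquad \E_iC_{ij}w_i=\lambda h_j .
\]
These imply \eqref{eq:kkt}. They also give $\E_jC_{ij}Z_{ij}=\lambda|w_i|^2$ and $\E_iC_{ij}Z_{ij}=\lambda|h_j|^2$.

In the invariant case, restrict $(w',h')$ to the linear space defined by $w'_{gi}=O_gw'_i$ and $h'_{gj}=O_gh'_j$, with $O_g$ from \eqref{eq:rep}. Such pairs give invariant matrices. Since $C$ is invariant, the gradients of the loss and of the constraint at $(w,h)$ both lie in this space. The Lagrange conditions within the space are therefore the same two equations.

Finally, let $r<d$. If $C\ne0$, let $(u',v')$ be a leading singular pair of $C$. Since $C$ is centered, $(1-t)Z+t\beta u'v'^\top\in\mathcal Z_d$ for $0\le t\le1$. Differentiating at $t=0$ gives $\beta\|C\|_\op\le\langle C,Z\rangle=\lambda\beta$, which also holds if $C=0$. Thus $\langle C,Z'-Z\rangle\le0$ for all $Z'\in\mathcal Z_m$, and convexity gives $Z=Z^\infty$.
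\end{proof}

\end{document}
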